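\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,theorem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\DH}{\Delta_{\mathrm{H}}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Limits on Adaptive Selective Encoding\\ for Timely Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source produces independent values from a known finite pmf at Poisson epochs, and these values are sent over a noiseless channel at one bit per unit time. The highest $k$ selective encoding scheme of Bastopcu, Buyukates and Ulukus uses one fixed code for the $k$ most probable values, discards the other values, and blocks arrivals while the channel is busy. We determine how far adaptation can reduce its average age of information. We let both the selected values and their codeword lengths depend arbitrarily on the past. We require that each packet be encoded separately on arrival, with real lengths that satisfy the Kraft inequality. For every pmf and arrival rate, the optimized highest $k$ scheme has average age at most $\rho\Delta^*+1/24$, where $\Delta^*$ is the best adaptive age. The factor is $\rho\approx1.061$ under blocking, $\rho\approx1.563$ if preemption is allowed, and $\rho\approx1.988$ with unlimited parallel channels. Each factor is the maximum of an explicit function of one variable. None can be lowered: each is approached, as the alphabet grows, by sources with one dominant value and a flat tail. The same factors are sharp for integer lengths, with additive term $49/24$.
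\end{abstract}

\section{Introduction}
The age of information at a receiver is the time that has passed since its freshest update was generated \cite{Kaul12,Survey}. When updates are sent as codewords, the service times are set by the source code. The age can then be lowered both by designing the code and by choosing which updates to send.

Bastopcu, Buyukates and Ulukus \cite{BBU} combined these two decisions in \emph{highest $k$ selective encoding}. Only the $k$ most probable values receive codewords, and arrivals that find the channel busy are lost. They found the optimal real codeword lengths for each $k$ and optimized $k$ numerically. Their scheme is static: it rejects the same values whether the receiver has just been updated or has been waiting for a long time. It also never abandons a long codeword for a short and fresher one. In this work, we ask how much age these two restrictions can cost.

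The closest earlier works are \cite{BBU}, its extended version \cite{BBUj}, and \cite{Mayekar}. References \cite{BBU,BBUj} also study randomized selection, and \cite{BBUj} studies an empty symbol. Reference \cite{Mayekar} finds codes within an additive constant of the best fixed code when a new symbol is always available. These works optimize a fixed code and give no lower bound for age-dependent codes. State-dependent waiting, dropping and preemption have been studied for exogenous service times that are not seen in advance \cite{Sun17,Kavitha,Champati,Li}. Guarantees against general policies include the additive gap of \cite{Bedewy} for new-better-than-used service times, and the competitive ratio of at most $4$ obtained in \cite{Saurav} for a preemptive policy with known, arbitrary packet sizes. We are not aware of an earlier bound, sharp or otherwise, on the gain of adaptive encoding over the scheme of \cite{BBU}. The question resembles the comparison of a single threshold with a stronger benchmark in prophet inequalities \cite{SamuelCahn}.

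We consider policies that choose a codebook from the entire past and use it to encode the next packet on arrival. Let $\DH$ be the age of the optimized highest $k$ scheme with real lengths. Let $\Delta_\bl$, $\Delta_\pr$ and $\Delta_\mc$ be the best ages of such policies with blocking, with preemption, and with unlimited parallel channels. For independent values and Poisson arrivals, we prove
\begin{align}
\DH\le\rho_j\Delta_j+\tfrac1{24},\qquad \rho_\bl\approx1.061,\quad \rho_\pr\approx1.563,\quad \rho_\mc\approx1.988,
\end{align}
for every pmf and arrival rate (Theorem~\ref{thm:main}). We also construct sources for which $\DH\to\infty$ and $\DH/\Delta_j\to\rho_j$ (Theorem~\ref{thm:sharp}). Thus, up to $1/24$ of a bit time, adapting the selection and the code is worth at most about $6\%$ under blocking, while lifting the blocking rule can be worth much more.

The proof turns the value of $\DH$ into one linear inequality that all codebooks satisfy. This inequality reduces every source to a system with only two packet lengths. Linearizing the age with an auxiliary variable is in the spirit of \cite{Dinkelbach,Mayekar,BBU}. The potential functions follow the standard verification method of average-cost control, used for age in \cite{Li}. A pmf with one dominant value and a flat tail appears, for a different purpose, in \cite[Example II.5]{Mayekar}.

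\section{System Model and Problem Formulation}\label{sect:model}
Packets arrive as a Poisson process of rate $\lambda$. Their values are i.i.d.\ with pmf $P_X(x_1)\ge\dots\ge P_X(x_n)>0$, so value $x_i$ arrives at rate $\lambda_i=\lambda P_X(x_i)$. A \emph{codebook} $c$ consists of a possibly empty set $I\subseteq\{1,\dots,n\}$ and real lengths $\ell_i\ge0$, $i\in I$, with
\begin{align}
\sum_{i\in I}2^{-\ell_i}\le1 .
\end{align}
It is a \emph{highest $k$ codebook} if $I=\{1,\dots,k\}$ for some $k\ge1$.

A \emph{policy} specifies a codebook $c_t$ for every time $t$. The process $c_t$ is predictable with respect to the past arrivals, their values, and independent randomness available at time $0$. A packet with value $x_i$ that arrives at time $t$ is \emph{accepted} if $c_t$ contains $i$, and is discarded otherwise. An accepted packet starts transmission immediately and needs the time $\ell_i$ specified by $c_t$. We consider three classes of policies.
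\begin{itemize}
\item \emph{Blocking} ($\bl$): there is one channel, and $c_t$ is empty while it is busy.
\item \emph{Preemptive} ($\pr$): there is one channel, and an accepted packet replaces the packet in service, which is lost.
\item \emph{Multichannel} ($\mc$): every accepted packet has a channel of its own.
\end{itemize}
We assume that the receiver knows $c_t$ and sees when a transmission starts. Giving $c_t$ to the receiver only strengthens our lower bounds, and the policies in Section~\ref{sect:sharp} need just one fixed prefix code.

The system starts empty with a finite age $\Delta(0)$. The age $\Delta(t)$ is the time since the arrival of the freshest delivered packet, and the average age of a policy is
\begin{align}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Delta(t)\,dt .
\end{align}
For $j\in\{\bl,\pr,\mc\}$, let $\Delta_j$ be the infimum of the average age over class $j$. Let $\DH$ be the infimum over blocking policies that use one fixed highest $k$ codebook whenever the channel is idle. This is the optimum of \cite{BBU} over both $k$ and the real lengths. Our aim is to find how large $\DH$ can be relative to $\Delta_j$.

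The blocking class includes the randomized scheme of \cite{BBU}, waiting rules, and age-dependent choices of $k$ and of the code. A lower bound on $\Delta_\mc$ also covers buffering, resuming and interleaving codewords assigned on arrival, since these deliver no packet earlier than a dedicated channel does. The model excludes coding across packets and delaying a packet in order to signal its value through the starting time.

\section{Average Age Analysis}\label{sect:age}
For a nonempty codebook $c$, define
\begin{align}
A=\sum_{i\in I}\lambda_i,\quad B=\sum_{i\in I}\lambda_i\ell_i,\quad C=\sum_{i\in I}\lambda_i\ell_i^2,\quad D=1+B,\quad \mu=\frac DA,\quad \sigma=\frac{C}{2D}.
\end{align}
By \cite[Thm.~1]{BBU}, a fixed highest $k$ codebook has average age $\E[Y^2]/(2\E[Y])+\E[L]$. Here $L$ is the length of an accepted packet, and $Y$ is $L$ plus an independent exponential time of rate $A$. Since $\E[L]=B/A$ and $\E[L^2]=C/A$, this age equals
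\begin{align}
\Delta(c)=\mu+\sigma. \label{eq:age}
\end{align}

We now define the three factors. For $r\in\mathcal R=[\frac12,\sqrt3-1]$, put
\begin{align}
\zeta=\frac1{\sqrt{2(1-r)}},\qquad s(r)=\frac32-(\zeta-1)^2,\qquad g(x)=\frac{1-e^{-rx}}r .
\end{align}
Let $b_\bl$ be the root $b>1$ of
\begin{align}
b-e^{-rb}-\frac{1-e^{-r(b-1)}}r=\frac r{2(1-r)} . \label{eq:b}
\end{align}
This root exists and is unique: the left side increases to infinity on $[1,\infty)$, and at $b=1$ it equals $1-e^{-r}<r\le r/(2(1-r))$. Let $b_\pr=1/r-1/(e^r-1)$, and set
\begin{align}
\theta_\bl(r)=\frac{1-(1-r)e^{-rb_\bl}}r,\qquad \theta_\pr(r)=g(1+b_\pr),\qquad \theta_\mc(r)=g(1),
\end{align}
\begin{align}
\rho_j=\max_{r\in\mathcal R}\frac{s(r)}{\theta_j(r)},\qquad j\in\{\bl,\pr,\mc\}. \label{eq:rho}
\end{align}
To interpret these quantities, think of packets of length $0$ arriving at rate $r$, with a fresh packet of length $1$ available at all times. Then $s(r)$ plays the role of the best static age, $\theta_j(r)$ that of the best age in class $j$, and $b_j$ is the age from which long packets are accepted.

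The link between a general source and this system is the function
\begin{align}
f(x)=\big(1-rx-(1-r)x^2\big)^+,\qquad x\ge0,
\end{align}
which decreases from $f(0)=1$ to $f(1)=0$. We call a pair $(\tau,r)$, with $\tau>0$ and $r\in\mathcal R$, \emph{feasible} if
\begin{align}
\sum_{i\in I}\lambda_i f(\ell_i/\tau)\le\frac r\tau\qquad\text{for every codebook.} \label{eq:feas}
\end{align}

Given $(\tau,r)$, put $S=\tau s(r)$, $z=\zeta\tau$ and $\kappa=2z-S$. Then $\tau^2/2=(1-r)z^2$ and $\kappa=rz^2/\tau>0$. Hence
\begin{align}
\phi(\ell):=z^2-\kappa\ell-\frac{\ell^2}2=(\tau-\ell)\Big(\kappa+\frac{\tau+\ell}2\Big) \label{eq:phi}
\end{align}
satisfies $\phi(\ell)^+=z^2f(\ell/\tau)$ for $\ell\ge0$. For a nonempty codebook, expanding the square gives
\begin{align}
G(c):=\sum_{i\in I}\lambda_i\phi(\ell_i)-\kappa=A(z-\mu)^2-D(\mu+\sigma-S). \label{eq:G}
\end{align}
A subset of a codebook is a codebook, so $(\tau,r)$ is feasible if and only if $G(c)\le0$ for every nonempty $c$. The first lemma follows directly.

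\begin{lemma}\label{lem:static}
If $(\tau,r)$ is feasible, then $\DH\ge\tau s(r)$.
\end{lemma}
\begin{Proof}
For a highest $k$ codebook, (\ref{eq:age}), (\ref{eq:G}) and $G(c)\le0$ give $D(\Delta(c)-S)\ge A(z-\mu)^2\ge0$.
\end{Proof}

\section{Feasible Pairs from Optimal Codeword Design}\label{sect:dual}
In this section, we show that Lemma~\ref{lem:static} is tight to within $1/24$. The difficulty is that the best $k$ jumps as $r$ varies. We prove that it jumps by one, and we use the Kraft inequality to bound the effect of the jump.

\begin{theorem}\label{thm:dual}
If $\DH>1/24$, there is a feasible pair $(\tau,r)$ with $\tau s(r)=\DH-1/24$.
\end{theorem}
\begin{Proof}
Fix $S=\DH-1/24$. For $r\in\mathcal R$, take $\tau=S/s(r)$, and define $z,\kappa,\phi,G$ as above. Note that $\tau<S$ and $1\le\zeta\le(\sqrt3+1)/2$. Suppose that none of these pairs is feasible.

Let $\mathcal K$ be the compact set of highest $k$ codebooks, over all $k$, with lengths in $[0,S]$. Take a codebook with $G>0$. Deleting its lengths $\ell_i\ge\tau$ and moving the remaining lengths to the most probable values does not decrease $G$. Hence $\max_{\mathcal K}G>0$ for every $r$. We call a codebook attaining this maximum a \emph{maximizer}.

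Since $\phi$ is strictly decreasing on $[0,\infty)$, a maximizer meets the Kraft inequality with equality. All its lengths are below $\tau$, since otherwise the deletion above would give a maximizer with a strict Kraft inequality. The Lagrange condition gives a $\beta>0$ with
\begin{align}
\lambda_i(\kappa+\ell_i)=\beta2^{-\ell_i},\qquad 1\le i\le k. \label{eq:kkt}
\end{align}
For $k=1$ we have $\ell_1=0$, and (\ref{eq:kkt}) defines $\beta$. Since $C\le\tau B$ and $\Delta(c)\ge S+1/24$, every maximizer also satisfies
\begin{align}
\sigma<\frac\tau2,\qquad \mu>S-\frac\tau2,\qquad (D-zA)^2>\frac{AD}{24}, \label{eq:basic}
\end{align}
where the last inequality follows from $G>0$ and (\ref{eq:G}). In particular, $\mu\ne z$.

\emph{Step 1: two maximizers on opposite sides of $z$.} At $r=1/2$ we have $z=\tau=2S/3$, so (\ref{eq:basic}) gives $\mu>z$. At $r=\sqrt3-1$ we have $z=S$. There $\mu\ge z$ would imply $G\le A(\mu-S)^2-A\mu(\mu-S)\le0$, so $\mu<z$.

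Consider the set of $r$ having a maximizer with $\mu\ge z$, and the set of $r$ having one with $\mu\le z$. Both are closed, by compactness of $\mathcal K$ and continuity. They are nonempty and cover the interval $\mathcal R$, so they intersect. Fix $r$ in the intersection. We obtain two distinct maximizers $c$ and $c'$, of sizes $k$ and $k+q$ with $q\ge0$, such that $\mu$ and $\mu'$ lie strictly on opposite sides of $z$. Primes refer to $c'$.

\emph{Step 2: $q=1$.} If $q=0$, averaging the two length vectors preserves the Kraft inequality and increases $G$, because $\phi$ is strictly concave. If $q\ge2$, form a highest $k+1$ codebook $c''$ with
\begin{align}
\ell_i''=\Big(1-\frac1q\Big)\ell_i+\frac1q\ell_i'\quad(i\le k),\qquad \ell''_{k+1}=\frac1q\sum_{i=k+1}^{k+q}\ell_i' .
\end{align}
It satisfies the Kraft inequality by convexity of $2^{-x}$. For $i>k$ we have $\lambda_{k+1}\ge\lambda_i$ and $\phi(\ell_i')>0$. Also $\ell_i\ne\ell_i'$ for some $i\le k$, since both Kraft sums equal $1$. Strict concavity now gives $G(c'')>(1-1/q)G(c)+G(c')/q$. Both cases contradict maximality.

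\emph{Step 3: comparison of $c$ and $c'$.} Put $w=\lambda_{k+1}$, $y=\ell'_{k+1}$, and $d_i=\ell_i'-\ell_i$ for $i\le k$. Put
\begin{align}
E=D'-D=wy+\sum_{i\le k}\lambda_id_i .
\end{align}
The function $F(x)=x+\log_2(\kappa+x)$ is increasing and concave, and (\ref{eq:kkt}) reads $F(\ell_i)=\log_2(\beta/\lambda_i)$. Thus the lengths of each maximizer are nondecreasing in $i$. So $y$ is the largest of at least two lengths, and $y\ge1$.

Moreover, $F(\ell_i')-F(\ell_i)=\log_2(\beta'/\beta)$ does not depend on $i$. This constant is positive because $\sum_{i\le k}2^{-\ell_i'}<\sum_{i\le k}2^{-\ell_i}$. Hence $d_i>0$, and concavity of $F$ shows that $d_i$ is nondecreasing in $i$.

From $G(c)=G(c')$, (\ref{eq:phi}) and concavity of $\phi$,
\begin{align}
w(\tau-y)(\kappa+y)\le w\phi(y)=\sum_{i\le k}\lambda_i\big(\phi(\ell_i)-\phi(\ell_i')\big)\le\sum_{i\le k}\lambda_i(\kappa+\ell_i')d_i . \label{eq:cmp}
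\end{align}
The last sum is at most $(\kappa+y)\sum_{i\le k}\lambda_id_i$. By (\ref{eq:kkt}) and $d_i\ln2\le2^{d_i}-1$, it is also at most
\begin{align}
\frac{\beta'}{\ln2}\sum_{i\le k}\big(2^{-\ell_i}-2^{-\ell_i'}\big)=\frac{\beta'2^{-y}}{\ln2}=\frac{w(\kappa+y)}{\ln2}.
\end{align}
Summing (\ref{eq:kkt}) for $c'$ gives $A'(\kappa+y)\ge\beta'=2^yw(\kappa+y)$. These three bounds yield
\begin{align}
E\ge w\tau,\qquad \tau\le y+\frac1{\ln2},\qquad \frac w{A'}\le2^{-y}. \label{eq:three}
\end{align}

\emph{Step 4: $\mu>z>\mu'$.} Since $C\le yB$, we have $\sigma\le y/2$. Since $\mu>\tau/2$ by (\ref{eq:basic}), we also have $\sigma\le\tau B/(2\mu A)\le B/A$. The sequences $d_i$ and $\ell_i$ are both nondecreasing, so Chebyshev's sum inequality with weights $\lambda_i$ gives
\begin{align}
C'-C=wy^2+\sum_{i\le k}\lambda_id_i(\ell_i+\ell_i')\ge wy^2+\frac{2B}A\sum_{i\le k}\lambda_id_i\ge2\sigma E .
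\end{align}
Therefore $G(c)=G(c')$ implies $z^2w=\kappa E+(C'-C)/2\ge(\kappa+\sigma)E$.

Suppose $\mu<z$. Then $\sigma>S-z$, so $\kappa+\sigma>z$ and $E<zw$. This gives $D'-zA'=(D-zA)+(E-zw)<0$, that is, $\mu'<z$, which contradicts Step 1. Hence $\mu>z>\mu'$.

\emph{Step 5: the contradiction.} We now have $D'>D>zA$. Applying (\ref{eq:basic}) to both maximizers and using (\ref{eq:three}),
\begin{align}
w(z-\tau)\ge zw-E=(D-zA)+(zA'-D')>\sqrt{\frac{zA}{24}}\,\big(\sqrt A+\sqrt{A'}\big).
\end{align}
Since $w=A'-A$, this rearranges to
\begin{align}
\frac1{24}<\frac{(z-\tau)^2}z\Big(\sqrt{A'/A}-1\Big)^2 .
\end{align}
Here $(z-\tau)^2/z=\tau(\zeta-1)^2/\zeta\le0.0981\,\tau$. Also $A'/A\le(1-2^{-y})^{-1}$, and convexity gives $(1-x)^{-1/2}-1\le2x(\sqrt2-1)$ on $[0,1/2]$. Thus
\begin{align}
\frac1{24}<0.0981\,(\sqrt2-1)^2\Big(y+\frac1{\ln2}\Big)4^{1-y}.
\end{align}
The right side decreases for $y\ge1$ and is below $0.0412<1/24$ at $y=1$. This is a contradiction.
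\end{Proof}

\section{Lower Bounds under Adaptive Selective Encoding}\label{sect:adaptive}
In this section, we show that a feasible pair also bounds the age of every adaptive policy. We first construct potential functions for the two single-channel classes. Fix $r\in\mathcal R$ and $j\in\{\bl,\pr\}$, and write $b=b_j$ and $\theta=\theta_j(r)$. Define $h$ on $[0,\infty)$ by $h(0)=0$ and
\begin{align}
h'(\delta)=\begin{cases}1+\dfrac{1-r}r\big(1-e^{-r(b-\delta)^+}\big),& j=\bl,\\[2mm] g\big(1+(b-\delta)^+\big),& j=\pr.\end{cases}
\end{align}
In both cases $h$ is concave, $0<h'\le1/r$, and $h'(0)=\theta$. Differentiating on each side of $b$ shows that
\begin{align}
R(\delta):=\delta-\theta+h'(\delta)-rh(\delta)=\begin{cases}(1-r)(\delta-b)^+,& j=\bl,\\ e^{-r}(\delta-b)^+,& j=\pr.\end{cases} \label{eq:R}
\end{align}
Let $\gamma=0$ for $j=\bl$ and $\gamma=r$ for $j=\pr$. For age $\delta$ and a packet in service with length $\ell$ and remaining time $x$, define
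\begin{align}
W(\delta,x,\ell)=\int_0^xe^{-\gamma u}(\delta+u-\theta)\,du+e^{-\gamma x}h(\ell),\qquad J(\delta,\ell)=W(\delta,\ell,\ell).
\end{align}
Then $J(\delta,0)=0$ and
\begin{align}
\frac{\partial J}{\partial\ell}=e^{-\gamma\ell}\big(\delta+(r-\gamma)h(\ell)+R(\ell)\big)\ge0. \label{eq:dJ}
\end{align}
The next lemma says that a packet of length $\ell$ lowers the potential by at most the fraction $f(\ell)$.

\begin{lemma}\label{lem:J}
For $j\in\{\bl,\pr\}$ and all $\delta,\ell\ge0$,
\begin{align}
J(\delta,\ell)\ge\big(1-f(\ell)\big)h(\delta). \label{eq:key}
\end{align}
Moreover, $J(\delta,1)=h(\delta)$ for $\delta\ge b$.
\end{lemma}
\begin{Proof}
By (\ref{eq:dJ}), it suffices to consider $0\le\ell\le1$. In this range, $1-f(\ell)=\ell\,(r+(1-r)\ell)$.

\emph{Blocking.} Equation (\ref{eq:b}) is equivalent to $h(b)=b+\frac12-\theta+h(1)=J(b,1)$. The derivative of $J(\delta,1)-h(\delta)$ in $\delta$ is $1-h'(\delta)$, which is nonpositive and vanishes for $\delta\ge b$. Hence $J(\delta,1)\ge h(\delta)$, with equality for $\delta\ge b$.

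Since $b>1$, we have $R=0$ on $[0,1]$. So for $0<\ell\le1$, (\ref{eq:dJ}) gives
\begin{align}
\frac{J(\delta,\ell)-(1-f(\ell))h(\delta)}\ell=\delta+r\int_0^1h(\ell u)\,du-\big(r+(1-r)\ell\big)h(\delta).
\end{align}
The right side is concave in $\ell$. It is nonnegative at $\ell=1$, and at $\ell=0$ it equals $\delta-rh(\delta)\ge0$. This proves (\ref{eq:key}).

\emph{Preemption.} The number $b$ is the mean of the decreasing density $e^{-ru}/g(1)$ on $[0,1]$. Thus $0<b<1/2$, and $e^{-r}=g(1)(1-rb)$. By (\ref{eq:dJ}),
\begin{align}
J(\delta,\ell)=g(\ell)\delta+J_0(\ell),\qquad J_0(\ell)=\int_0^{(\ell-b)^+}ue^{-r(1+b+u)}\,du . \label{eq:J0}
\end{align}
For $\omega\in[0,1]$, the tangent to $h$ at $b\omega$ gives
\begin{align}
h(\delta)\le g\big(1+b(1-\omega)\big)\delta+K(\omega),\qquad K(\omega)=\int_0^{b\omega}ue^{-r(1+b-u)}\,du . \label{eq:tan}
\end{align}
The identity $\int_0^1(u-b)e^{-ru}du=0$ says that $K(1)=J_0(1)$. So $J(\cdot,1)$ is the tangent to $h$ at $b$, and it equals $h$ on $[b,\infty)$.

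Now choose $\omega=(\ell-b)^+/(1-b)$. Substituting $u=\omega v$ in the integrals for $K(\omega)$ and $J_0(\ell)$ gives
\begin{align}
K(\omega)\le\omega^2K(1)=\omega^2J_0(1)\le J_0(\ell). \label{eq:inter}
\end{align}
To compare the slopes, put $x=1-\ell$, so that $1-\omega\le x/(1-b)$. By concavity of $g$,
\begin{align}
g\big(1+b(1-\omega)\big)\le g(1)\Big(1+\frac{b(1-rb)}{1-b}x\Big)\le g(1)\big(1+(1-r+rb)x\big).
\end{align}
The second step uses $(1-b)(1-r+rb)-b(1-rb)=(1-r)(1-2b)\ge0$. Since $1-f(\ell)=\ell(1-(1-r)x)$, we obtain
\begin{align}
\big(1-f(\ell)\big)\,g\big(1+b(1-\omega)\big)\le\ell g(1)(1+rbx)\le\ell\int_0^1e^{-ru}e^{rxu}\,du=g(\ell). \label{eq:slope}
\end{align}
Multiplying (\ref{eq:tan}) by $1-f(\ell)\in[0,1]$ and using (\ref{eq:J0}), (\ref{eq:inter}) and (\ref{eq:slope}) proves (\ref{eq:key}).
\end{Proof}

\begin{theorem}\label{thm:dyn}
If $(\tau,r)$ is feasible, then $\Delta_j\ge\tau\theta_j(r)$ for $j\in\{\bl,\pr,\mc\}$.
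\end{theorem}
\begin{Proof}
Measure time in units of $\tau$, and rescale the rates and lengths accordingly. Then (\ref{eq:feas}) says that $\sum_{i\in I}\lambda_if(\ell_i)\le r$ for every codebook. Fix a policy with finite average age, and write $\theta=\theta_j(r)$. We construct an adapted process $V(t)$, locally Lipschitz between acceptances, with the following properties:
\begin{enumerate}
\item[(a)] $0\le V(t)\le\Delta(t)/r$;
\item[(b)] $V'(t)\ge\theta-\Delta(t)+rV(t)\mathbf 1\{c_t\text{ is nonempty}\}$ for almost every $t$;
\item[(c)] $V(t)\ge(1-f(\ell))V(t^-)$ when a packet of length $\ell$ is accepted at time $t$.
\end{enumerate}

These properties suffice. For a nonnegative predictable process $H$, the expected sum of $H(t)$ over the arrivals of $x_i$ in $[0,T]$ is $\lambda_i\E\int_0^TH(t)dt$ \cite{Bremaud}. By (c) and feasibility, the expected total decrease of $V$ at acceptances is therefore at most $r\E\int_0^TV(t)\mathbf 1\{c_t\text{ is nonempty}\}dt$. With (a) and (b), this gives
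\begin{align}
\frac1T\E\int_0^T\Delta(t)\,dt\ge\theta-\frac{\E[\Delta(T)]}{rT}.
\end{align}
A finite average age forces $\liminf_{T\to\infty}\E[\Delta(T)]/T=0$. So the average age is at least $\theta$.

\emph{One channel.} Let $V=h(\Delta)$ while the channel is idle. While a packet of length $\ell$ is in service with remaining time $x$, let
\begin{align}
V=\min\{h(\Delta),\,W(\Delta,x,\ell)\}.
\end{align}
The age is at least the elapsed service time, so $\Delta\ge\ell-x$. By (\ref{eq:R}), $h'(\delta)-\gamma h(\delta)\ge\theta-\delta$. Integrating this inequality with the factor $e^{-\gamma u}$ gives
\begin{align}
W(\Delta,x,\ell)\ge W(\ell-x,x,\ell)\ge h(\ell-x)\ge0, \label{eq:Wpos}
\end{align}
and (a) follows.

At a delivery, the age drops from some $\delta\ge\ell$ to $\ell$. Just before it, $V=\min\{h(\delta),h(\ell)\}=h(\ell)$, so $V$ is continuous there. Between events,
\begin{align}
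\frac{d}{dt}h(\Delta)\ge\theta-\Delta+rh(\Delta),\qquad \frac{dW}{dt}=\theta-\Delta+\gamma W .
\end{align}
At almost every time, the derivative of a minimum of two Lipschitz functions equals that of a function attaining the minimum. This gives (b), since $\gamma=r$ under preemption and $c_t$ is empty during service under blocking.

An acceptance at age $\delta$ sets $V$ to $\min\{h(\delta),J(\delta,\ell)\}$. Since $V(t^-)\le h(\delta)$, Lemma~\ref{lem:J} gives (c).

\emph{Many channels.} Let $a(t,u)$ be the age at time $t+u$ if no packet were accepted after time $t$. The function $a(t,u)-u$ is nonincreasing in $u$ and lies in $[0,\Delta(t)]$. Define
\begin{align}
V(t)=\int_0^1e^{-ru}\big(\min\{a(t,u),1\}-u\big)\,du=\int_0^\infty e^{-ru}\min\{a(t,u),1\}\,du-\frac\theta r ,
\end{align}
where $\theta=g(1)$. The first expression gives (a). Between acceptances, $a(t,u)$ depends only on $t+u$. The second expression then gives $V'=\theta-\min\{\Delta,1\}+rV$, which implies (b).

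The integrand in the first expression is nonnegative and nonincreasing in $u$. Accepting a packet of length $\ell$ leaves it unchanged for $u<\ell$ and makes it zero for $u\ge\ell$. Hence $V(t)\ge\min\{\ell,1\}V(t^-)\ge(1-f(\ell))V(t^-)$, which is (c).
\end{Proof}

Combining the two theorems gives our main bound.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sect:model}, for every pmf, every $\lambda>0$, and $j\in\{\bl,\pr,\mc\}$,
\begin{align}
\DH\le\rho_j\Delta_j+\frac1{24}.
\end{align}
\end{theorem}
\begin{Proof}
We may assume $\DH>1/24$. For the pair given by Theorem~\ref{thm:dual}, (\ref{eq:rho}) and Theorem~\ref{thm:dyn} yield $\DH-1/24=\tau s(r)\le\rho_j\tau\theta_j(r)\le\rho_j\Delta_j$.
\end{Proof}

\section{Sources that Attain the Bounds}\label{sect:sharp}
The next theorem shows that no factor smaller than $\rho_j$ works in Theorem~\ref{thm:main}, whatever the additive constant.

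\begin{theorem}\label{thm:sharp}
For each $j\in\{\bl,\pr,\mc\}$, there is a sequence of pmfs and arrival rates for which $\DH\to\infty$ and $\DH/\Delta_j\to\rho_j$. The same limit holds with $\Delta_j$ replaced by the age of a class $j$ policy that uses only codewords from one fixed binary prefix code.
\end{theorem}
\begin{Proof}
Let $r$ attain the maximum in (\ref{eq:rho}), and write $\theta=\theta_j(r)$. For an integer $m\ge8$, take $n=1+2^{m-1}$ and
\begin{align}
\lambda_1=\frac rm,\qquad \lambda_i=2^{1-m}\quad(2\le i\le n).
\end{align}
That is, $\lambda=1+r/m$ and $P_X(x_i)=\lambda_i/\lambda$. Note that $\lambda_1\ge\lambda_2$.

\emph{The highest $k$ scheme.} Put $\tau=m-1-2\log_2m>0$. A codebook has at most $2^\tau$ lengths below $\tau$, so
\begin{align}
\sum_{i\in I}\lambda_if(\ell_i/\tau)\le\frac rm+2^{\tau+1-m}=\frac rm+\frac1{m^2}\le\frac r\tau ,
\end{align}
where the last step uses $r(m-\tau)\ge1$. Thus $(\tau,r)$ is feasible, and Lemma~\ref{lem:static} gives
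\begin{align}
\DH\ge(m-1-2\log_2m)\,s(r). \label{eq:low}
\end{align}

\emph{The adaptive policies.} Encode $x_1$ by the bit $0$, and each other value by the bit $1$ followed by an index of $m-1$ bits. Measure time in units of $m$. Then \emph{short} packets have length $1/m$ and rate $r$, and \emph{long} packets have length $1$ and rate $m$. We show that the average age in these units is at most $\theta+O(1/m)$.

For $j=\mc$, accept every packet. For $t>x$, the Poisson property gives
\begin{align}
\mathbb P\big(\Delta(t)>x\big)=\exp\big(-r(x-1/m)^+-m(x-1)^+\big).
\end{align}
Integrating over $x$ bounds the average age by $g(1)+2/m$.

For $j\in\{\bl,\pr\}$, an idle transmitter accepts every short packet, and accepts a long packet only if the age is at least $b=b_j$. For $j=\pr$, a short packet also preempts any packet in service. No other packet is accepted.

Let $U=h(\Delta)$ while the channel is idle and $U=W(\Delta,x,\ell)$ while it is busy. This process is nonnegative by (\ref{eq:Wpos}) and is continuous at deliveries. Accepting a long packet does not change it, because $J(\delta,1)=h(\delta)$ for $\delta\ge b$. Accepting a short packet sets it to $J(\Delta,1/m)$. Adding the derivative of $U$ to its expected rate of jumps gives
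\begin{align}
\begin{cases}\theta-\Delta+R(\Delta)+rJ(\Delta,1/m),&\text{when idle},\\ \theta-\Delta+\gamma J(\Delta,1/m),&\text{when busy}.\end{cases}
\end{align}
By (\ref{eq:dJ}), $0\le J(\delta,\ell)\le\ell(\delta+1)$ for $\ell\le1$. Also $R(\delta)\le(\delta-b)^+$. Taking expectations and using $U(T)\ge0$,
\begin{align}
\E\int_0^T\Delta\,dt\le U(0)+\theta T+\frac1m\E\int_0^T(\Delta+1)\,dt+\E\int_0^T(\Delta-b)^+\mathbf 1\{\text{idle}\}\,dt . \label{eq:up}
\end{align}

Every idle period after the first starts at a delivery, at age at most $1$. Once the age is at least $b$, the period ends at rate at least $m$. Conditionally on the past at its start, it therefore contributes at most $1/m+1/m^2\le2/m$ to the last term of (\ref{eq:up}). By time $T$, at most $T$ long packets are delivered, and the expected number of short deliveries is at most $rT$. Hence the last term is at most $4T/m$ plus a term bounded in $T$. So the average age is at most $(\theta+5/m)/(1-1/m)$.

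In the original units, each of the three policies has average age at most $m\theta+O(1)$. By (\ref{eq:low}), the ratio of $\DH$ to this age has limit inferior at least $s(r)/\theta=\rho_j$. Since $\DH\to\infty$, Theorem~\ref{thm:main} gives $\limsup\DH/\Delta_j\le\rho_j$. The age of the policy is at least $\Delta_j$, so both ratios converge to $\rho_j$.
\end{Proof}

The factors are unchanged for the integer problem that \cite{BBU} poses before relaxing it.

\begin{corollary}
Let $\DH^{\mathbb Z}$ and $\Delta_j^{\mathbb Z}$ be defined as $\DH$ and $\Delta_j$, with all lengths restricted to positive integers. Then $\DH^{\mathbb Z}\le\rho_j\Delta_j^{\mathbb Z}+49/24$ for every pmf and $\lambda$. No smaller factor works with any additive constant.
\end{corollary}
\begin{Proof}
We round as in \cite[Eq.~(2)]{Mayekar}. Replacing each $\ell_i$ by $\lfloor\ell_i\rfloor+1$ changes $Y$ to some $Y'\in[Y,Y+1]$, so $Y'^2\le Y^2+2Y'$. Each of the terms $\E[Y^2]/(2\E[Y])$ and $\E[L]$ therefore grows by at most $1$. Thus $\DH\le\DH^{\mathbb Z}\le\DH+2$. The bound follows from Theorem~\ref{thm:main} and $\Delta_j\le\Delta_j^{\mathbb Z}$. Sharpness follows from Theorem~\ref{thm:sharp}, whose policies use integer lengths.
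\end{Proof}

\section{Numerical Results}\label{sect:num}
The theorems hold for the exact maxima in (\ref{eq:rho}). The decimals quoted for these maxima are numerical evaluations, and the proofs do not use them. Table~\ref{tab} lists the three ratios at several values of $r$. The maxima are $\rho_\bl\approx1.061$ near $r=0.68$, $\rho_\pr\approx1.563$ near $r=0.675$, and $\rho_\mc\approx1.988$ near $r=0.65$.

\begin{table}[h]
\centering
\caption{The ratios $s(r)/\theta_j(r)$.}\label{tab}
\begin{tabular}{l|cccccc}
$r$ & $0.50$ & $0.60$ & $0.65$ & $0.68$ & $0.70$ & $\sqrt3-1$\\ \hline
blocking & $1.015$ & $1.045$ & $1.058$ & $1.061$ & $1.059$ & $1.048$\\
preemptive & $1.449$ & $1.534$ & $1.559$ & $1.563$ & $1.559$ & $1.535$\\
multichannel & $1.906$ & $1.976$ & $1.988$ & $1.981$ & $1.968$ & $1.926$
\end{tabular}
\end{table}

The additive term is small enough for the bounds to be useful at moderate ages. Suppose that the design of \cite{BBU}, optimized over $k$, gives $\DH=10$ for some source. Then no blocking policy achieves an age below $9.38$, no preemptive policy below $6.36$, and no multichannel policy below $5.00$.

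The worst sources are simple. At $r=0.68$, the thresholds are $b_\bl\approx2.07$ and $b_\pr\approx0.44$. So the extremal blocking policy sends only the dominant value until the age reaches about two long codeword times, and then sends whatever arrives next.

\section{Conclusions}\label{sect:conc}
We compared highest $k$ selective encoding with all policies that adapt the selected values and the code to the past. The comparison is for i.i.d.\ values with Poisson arrivals, each encoded separately on arrival under the Kraft inequality. The worst-case factors are about $1.061$ with blocking, $1.563$ with preemption, and $1.988$ with unlimited channels. With real lengths, they hold for every source up to $1/24$ of a bit time, and they are attained in the limit of large alphabets. We have not determined whether the term $1/24$ can be removed, or what the worst ratio is for a given alphabet size.

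\end{document}
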